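# When Wasserstein-Optimal Causal Controllers Learn the Wrong Interventions: Tight Bounds for Lipschitz Generators of Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal Controller of CausalGAN generates $d$ binary labels by passing real numbers along a causal graph, and is trained in Wasserstein distance. We show that minimizing this loss can force wrong interventional distributions, even with the true graph, no confounding and unlimited data. We assume uniform noise, Euclidean cost, conditional label probabilities bounded away from 0 and 1, and mechanisms that are $L$-Lipschitz in their parents and in their noise, with $L$ at least a large multiple of $d^2$.

The optimal loss is then $\Theta(\sqrt{\log d}/L)$ on the complete graph and $\Theta((\rho+\sqrt d)/L)$ on every bounded-degree graph with $\rho$ roots. Approximately correct mechanisms cost $\Theta(d/L)$ on every graph. Hence, on complete graphs and on bounded-degree graphs with $o(d)$ roots, every controller within a constant factor of the optimum has non-vanishing interventional error as $d\to\infty$. For suitable Markov chains the total variation error tends to 1. With two labels and scalar noise, we locate the onset of failure at conditional probability $1/4$.

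## 1 Introduction

Kocaoglu, Snyder, Dimakis and Vishwanath [1] observed that a generator wired according to the true causal graph has the right interventional distributions once it matches a strictly positive observational distribution. They apply this principle to binary labels. Their label generator, the *Causal Controller*, has one network per label, which receives uniform noise and the real-valued outputs of its parents. It is trained with a Wasserstein loss. Its outputs are nearly binary, and are rounded before they reach the image generator.

A continuous controller never matches such a label distribution exactly. One would therefore like to extend the principle from exact matches to the best controller of a given capacity. We show that this extension is false.

Consider the graph *Male → Mustache*. If the *Mustache* network makes a random decision, its output must pass from 0 to 1 as its noise varies, and the loss charges for the intermediate values. There is another way to fit the data. The *Male* network can make the decision in advance, and output 1 for a man without a mustache and 0.999 for a man with one. The child only has to amplify the difference. Rounded samples still look correct, but setting *Male* to 1 never produces a mustache. We prove that the loss often prefers solutions of this kind, by a factor that grows with the number of labels.

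**Theorem 1 (Informal).** *Suppose that the conditional label probabilities are bounded away from 0 and 1, and that the mechanisms are $L$-Lipschitz with $L\gg d^2$. The least loss of a controller with approximately correct mechanisms is $\Theta(d/L)$. The least loss of any controller is $\Theta(\sqrt{\log d}/L)$ on the complete graph, and $\Theta((\rho+\sqrt d)/L)$ on a bounded-degree graph with $\rho$ roots.*

The paper makes four contributions.

- We prove that a controller pays for every label that it leaves random given the outputs of its parents (Theorem 2).
- We construct controllers that avoid this cost, and prove matching lower bounds (Theorem 3). In the setting of Theorem 1, the largest ratio over all graphs between the cost of correct mechanisms and the optimum is $\Theta(d/\sqrt{\log d})$.
- We determine how far the Lipschitz constant in the parents must be reduced to restore correctness. On bounded-degree graphs with $o(d)$ roots, the threshold has order $L/\sqrt d$ (Corollary 1).
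- For interventions that set labels to exactly 0 or 1, we find a sharp threshold for two labels, and chains on which the error tends to 1 (Theorems 4 and 5).

## 2 Related Work

Graph-structured generators were extended to models with latent confounders in [2, 3]. The identification guarantees there rest on exact agreement of the observed distributions.

The closest results are those of [4, 5]. In [4], Cheridito and Eckstein show that compatibility with a graph is not preserved by weak limits, and that treatment effects are discontinuous in Wasserstein distance. Their example for weak limits stores information in a vanishing perturbation of a variable, as our constructions do. In [5], Tan, Blanchet and Syrgkanis exhibit Wasserstein-close models with different treatment effects. They also prove consistency under a fixed Lipschitz bound on the structural functions, with categorical variables generated by exact argmax layers.

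These counterexamples show that *some* models with small loss are wrong. They leave open whether the loss favors such models. We show that *all* near-minimizers can be wrong, with tight rates, when labels are generated continuously as in [1].

That Lipschitz generators must put mass between separated modes is known from isoperimetry [6, 7]. In [8], Wasserstein-optimal Lipschitz generators are constructed for finitely supported targets, and the cost $1/(4L)$ of crossing a unit gap appears there. These works have no causal graph and no interventions. Networks that hide information in small perturbations were observed experimentally in [9]. Our constructions also use the response functions of Balke and Pearl [10] and the Gilbert–Varshamov greedy code.

## 3 Background

Let $G$ be a directed acyclic graph on $[d]$, $d\ge2$, numbered in topological order. It has parent sets $\mathrm{pa}(i)$, $\rho$ roots and maximum out-degree $D$. It is *complete* if $\mathrm{pa}(i)=[i-1]$ for all $i$.

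The labels $Y\in\{0,1\}^d$ follow a causal Bayesian network $P$ on $G$. We assume that, for some $\beta>0$,
$$p_i(a):=\mathbb P(Y_i=1\mid Y_{\mathrm{pa}(i)}=a)\in[\beta,1-\beta]\qquad\text{for all } i,a.$$
The norm $\|\cdot\|$ is Euclidean, and $\lfloor t\rceil=\mathbf 1\{t>1/2\}$ is applied coordinatewise.

We use three standard facts.

1. **McShane's extension theorem** [11]. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.
2. **Volumetric nets.** A ball of radius $R$ in $\mathbb R^n$ has an $\epsilon$-net of size at most $(1+2R/\epsilon)^n$.
3. **The Maurey–Pisier inequality** [12]. For Lipschitz $u$ and a standard Gaussian vector, $\mathbb E|u-\mathbb Eu|\le\sqrt{\pi/2}\,\mathbb E\|\nabla u\|$.

The Gaussian distribution function has slope at most $(2\pi)^{-1/2}$. Applying it coordinatewise turns the third fact into
$$\mathbb E|g(Z)-\mathbb Eg(Z)|\le\tfrac12\,\mathbb E\|\nabla g(Z)\|\tag{1}$$
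for Lipschitz $g$ and $Z$ uniform on $[0,1]^m$.

## 4 Lipschitz Causal Controllers

**Definition 1.** A *controller* $f$ generates $X_i=f_i(X_{\mathrm{pa}(i)},Z_i)\in[0,1]$, where the $Z_i$ are independent and uniform on $[0,1]^m$, and
$$|f_i(x,z)-f_i(x',z')|\le K\|x-x'\|+L\|z-z'\|.$$
Its *loss* is $W(f)=\min\mathbb E\|X-Y\|$, over couplings with $Y\sim P$. We put $W^*=\inf_fW(f)$.

The bounds $K$ and $L$ are our model of finite capacity. The case $K=L$ treats parents and noise alike. The Euclidean cost corresponds to the gradient penalty used in [1]. Since $\lfloor X\rceil\ne Y$ implies $\|X-Y\|\ge1/2$, the rounded observational distribution is within $2W(f)$ of $P$ in total variation.

Under $\mathrm{do}(X_{\mathrm{pa}(i)}=x)$, label $i$ rounds to 1 with probability
$$\pi_i(x)=\mathbb P(f_i(x,Z_i)>1/2).$$

**Definition 2.** The *mechanism error* and the *residual randomness* of $f$ are
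$$\mathrm{Err}(f)=\frac1d\sum_i\mathbb E\left|\pi_i(X_{\mathrm{pa}(i)})-p_i(\lfloor X_{\mathrm{pa}(i)}\rceil)\right|,$$
$$\mathrm{Rand}(f)=\frac1d\sum_i\mathbb E\min\{\pi_i(X_{\mathrm{pa}(i)}),\,1-\pi_i(X_{\mathrm{pa}(i)})\}.$$

Thus $\mathrm{Err}$ is the average total variation error of a rounded label when its parents are set by intervention to values that the controller itself produces. It involves no extrapolation.

**Standing assumption.** We assume $K,L\ge C_0d^2$ for a sufficiently large constant $C_0$. Unless stated otherwise, the noise dimension $m\ge1$ is arbitrary. The constants $C_0,c,C$, and those implicit in $\Theta$, depend only on $\beta$ and, where one is assumed, on the degree bound $\Delta$.

## 5 Relay Constructions

In our constructions, each node carries a message alongside its label.

**Definition 3.** A *relay scheme* is a Bayesian network on $G$ with states $S_i=(Y_i,M_i)\in\{0,1\}\times\{0,\dots,N_i-1\}$ such that $Y\sim P$, together with weights $s_i\in(0,1]$. Only parent states of positive probability are considered. Each pair $(i,a)$, with $a\in\{0,1\}^{\mathrm{pa}(i)}$, must be of one of two kinds.

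- *Open.* The law of $S_i$ is the same for all parent states with labels $a$. It gives mass at least $1/L$ to each of the *top states* $(0,N_i-1)$ and $(1,N_i-1)$.
- *Relayed.* Each parent state $(a,\mu)$ determines $Y_i$. If $(a,\mu)$ and $(a,\mu')$ determine different values, then $\sum_{j:\mu_j\ne\mu'_j}s_j^2\ge1$.

**Lemma 1.** *Given a relay scheme, let $N=\max_iN_i$ and suppose $K\ge4N/\min_is_i$. Then some controller satisfies*
$$W(f)\le\frac{\mathbb E\|(s_iM_i)_i\|}{K}+\frac{\mathbb E\,\#\{i:(i,Y_{\mathrm{pa}(i)})\text{ is open}\}}{4L}+\frac{3N^2d^{3/2}}{KL}.$$

The proof is in Appendix A.1. In all our applications, the standing assumption gives the condition on $K$ and bounds the last term by $1/(4L)$.

### 5.1 Bounded-Degree Graphs

Let all in-degrees and out-degrees be at most $\Delta$. Assign each non-root $i$ to one of its parents. That parent draws a table of independent bits $R_i(a)\sim\mathrm{Ber}(p_i(a))$, one for each $a$. The message of a node lists the tables that it has drawn, and a non-root sets $Y_i=R_i(Y_{\mathrm{pa}(i)})$. Roots draw their own labels.

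With all weights equal to 1, the non-roots are relayed. The roots are open, because each of their states has probability at least $\beta^{1+\Delta2^\Delta}$. Since $N\le2^{\Delta2^\Delta}$, Lemma 1 gives
$$W^*\le C\big(\rho/L+\sqrt d/K\big).\tag{2}$$

### 5.2 Complete Graphs

On a complete graph, one perturbation of norm $O(1/K)$ can carry a whole block of labels.

For each $k$, there is a code from $2k$ bits to words of length $k$ over 64 letters with pairwise Hamming distance at least $k/2$. Indeed, each greedy choice excludes at most $2^k64^{k/2}=16^k$ of the $64^k$ words.

Let $I_j=\{2^j,\dots,2^{j+1}-1\}$, and treat labels with index above $d$ as 0. Node 1 draws $Y_1,\dots,Y_7$ from $P$. Its message lists $Y_2,\dots,Y_{\min(d,7)}$, and $s_1=1$. A node $i\in I_j$ with $j\ge1$ does the following.

1. It reads $Y_1,\dots,Y_{4i-1}$ from the states of its parents. These include $Y_i$ and all of $Y_{I_{j+1}}$.
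2. It draws $Y_{4i},\dots,Y_{4i+3}$ from $P$, conditionally on the labels just read.
3. Its message consists of these four bits and letter number $i-2^j+1$ of the codeword of $Y_{I_{j+1}}$. Its weight is $s_i=(2/2^j)^{1/2}$.

Node 1 is open, since each of its states has probability at least $\beta^7$. Nodes 2 and 3 are relayed by $M_1$. If two parent states give different labels to a node of $I_{j+1}$ with $j\ge1$, then their messages differ on at least $2^j/2$ nodes of $I_j$. These nodes have total squared weight at least 1, so all later nodes are relayed as well.

Here $N\le1024$ and $\sum_is_i^2\le1+2\log_2d$. Lemma 1 gives
$$W^*\le C\big(1/L+\sqrt{\log d}/K\big).\tag{3}$$

## 6 Theoretical Limits of Wasserstein Training

### 6.1 The Cost of Correct Mechanisms

**Theorem 2.** *The following hold on every graph.*

*(a) Every controller has $\mathrm{Rand}(f)\le12LW(f)/d$ and $\mathrm{Err}(f)\ge\beta-12LW(f)/d$.*

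*(b) Every controller has $\mathrm{Err}(f)\le\big(16+4K\sqrt{D/d}\big)W(f)$.*

*(c) Some controller has $W(f)\le d/(2L)$ and $\mathrm{Err}(f)\le3d/(KL)$.*

*In particular, the least loss subject to $\mathrm{Err}(f)\le\beta/2$ is $\Theta(d/L)$.*

The proof is in Appendix A.2.

### 6.2 The Optimal Loss

**Theorem 3.** *(a) If all in-degrees and out-degrees are at most $\Delta$, then*
$$W^*=\Theta\Big(\frac\rho L+\min\Big\{\frac dL,\frac{\sqrt d}K\Big\}\Big).$$

*(b) On every graph,*
$$W^*\ge c\min\Big\{\frac{\sqrt d}L,\frac{\sqrt{\log d}}K\Big\}.$$
*For the complete graph with $K=L$, we have $W^*=\Theta(\sqrt{\log d}/L)$.*

The proof is in Appendix A.3. Theorems 2 and 3 with $K=L$ are the formal version of Theorem 1. Letting $K$ vary shows how much regularization is needed.

**Corollary 1.** *Fix $\beta$ and $A\ge1$. Consider a sequence of instances with $d\to\infty$, and controllers with $W(f)\le AW^*$.*

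*(i) If $K\sqrt{dD}/L\to0$, then $\mathrm{Err}(f)\to0$.*

*(ii) We have $\mathrm{Rand}(f)\to0$ and $\liminf\mathrm{Err}(f)\ge\beta$ in each of these cases:*

- *the degrees are bounded, $\rho=o(d)$ and $K\sqrt d/L\to\infty$;*
- *the graph is complete and $Kd/(L\sqrt{\log d})\to\infty$.*

*Proof.* For (i), insert $W(f)\le Ad/(2L)$ in Theorem 2(b). For (ii), bounds (2) and (3) give $LW(f)/d\to0$, and Theorem 2(a) applies. ∎

Both cases of (ii) include $K=L$. In that case, the rounded label of a typical node becomes a function of its parents' outputs, although every true mechanism is random.

### 6.3 Interventions with Exact Label Values

One might hope that setting a label to exactly 0 or 1 erases its message and restores the correct behavior. This already fails for two labels.

**Theorem 4.** *Let $G$ be $1\to2$, fix $P$, and take $m=1$ and $K=L\to\infty$. Put $w_a=\mathbb P(Y_1=a)$ and $q_a=\min\{p_2(a),1-p_2(a)\}$. Then*
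$$LW^*\to\kappa:=\frac14+\sum_{a\in\{0,1\}}w_a\min\Big\{q_a,\frac14\Big\}.$$
*For any controllers with $W(f)/W^*\to1$,*
$$\pi_2(a)\to\begin{cases}p_2(a)&\text{if }q_a>1/4,\\ \lfloor p_2(a)\rceil&\text{if }q_a<1/4.\end{cases}$$

So an outcome of conditional probability below $1/4$ disappears under $\mathrm{do}(X_1=a)$. For scale, the CelebA frequencies in [1] give $\mathbb P(\textit{Mustache}=1\mid\textit{Male}=1)\approx0.1$.

On long chains, the failure extends to any fixed approximation factor and the error approaches its maximum.

**Theorem 5.** *Fix $A\ge1$ and put $q=1/(256A^2)$. Let $G$ be the path $1\to\dots\to d$. Let $Y_1$ be uniform, and let each later label flip its parent independently with probability $q$. Take $K=L$, and let $d$ be large in terms of $A$.*

*For every controller with $W(f)\le AW^*$, some intervention that sets the odd labels to values in $\{0,1\}$ gives a rounded distribution at total variation distance at least $1-2e^{-q^2d/40}$ from the true interventional distribution.*

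The proofs are in Appendices A.4 and A.5. No image generator can repair these errors in the joint law of labels and image, since the label distribution is a marginal of that law.

## 7 Conclusion

For Lipschitz generators of nearly binary labels, exact observational matching cannot in general be replaced by Wasserstein optimality. Correct mechanisms can cost a factor of order $d/\sqrt{\log d}$ more than the optimum, and no graph gives a larger order when $K=L$. Increasing $K=L$ does not help. Making the mechanisms sufficiently less sensitive to their parents than to their noise does.

Our results concern near-minimizers over a Lipschitz class. We do not claim that gradient descent finds them, or that the networks trained in [1] behave in this way. For complete graphs, the two conditions on $K$ in Corollary 1 leave a gap of $\sqrt{\log d}$.

## Appendix

### A.1 Proof of Lemma 1

**Cells.** Represent the states of node $i$ by
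$$v_i(0,\mu)=s_i\mu/K,\qquad v_i(1,\mu)=1-s_i\mu/K.$$
The *cell* of a non-top state is this single point. The cell of a top state with label $y$ is the interval from $v_i(y,N_i-1)$ to the point of $[0,1]$ at distance $\frac12-\frac1{2K}$ from $y$. Cells with different labels are at least $1/K$ apart. Distinct cells with the same label are at least $s_i/K$ apart.

**Dependence on the noise.** We use one noise coordinate. Fix $i$ and a parent state $\sigma$. Split $[0,1]$ into intervals whose lengths are the conditional probabilities of the states of $i$, in increasing order of $v_i$. Let $S(z)$ be the state at $z$, and put $t(z)=v_i(S(z))$. The point $z_0=\mathbb P(Y_i=0\mid\sigma)$ separates a piece with label 0 from a piece with label 1.

On each piece of positive length, let
$$\bar g(z)=\inf_{z'}\{t(z')+L|z-z'|\},$$
where $z'$ ranges over that piece. This function is $L$-Lipschitz and stays between the extreme values of $t$ on the piece. It differs from $t$ only within $N/(KL)$ to the right of one of at most $N$ jumps.

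In the relayed case there is only one piece, and we set $g_\sigma=\bar g$. In the open case, let $u(z)=\frac12+L(z-z_0)$. Set $g_\sigma=\max(\bar g,u)$ to the left of $z_0$ and $g_\sigma=\min(\bar g,u)$ to the right. Both formulas give $1/2$ at $z_0$, so $g_\sigma$ is $L$-Lipschitz. This modification affects only $|z-z_0|\le1/(2L)$, where $S(z)$ is a top state.

Call $z$ *exceptional* if $\bar g(z)\ne t(z)$ or $|z-z_0|<1/(2KL)$. The exceptional set has measure at most $3N^2/(KL)$. For all other $z$, the value $g_\sigma(z)$ lies in the cell of $S(z)=(y,\mu)$, and
$$|g_\sigma(z)-y|\le s_i\mu/K+\mathbf 1\{\text{open}\}\,\big(\tfrac12-L|z-z_0|\big)_+.\tag{4}$$

**Dependence on the parents.** Put $f_i(x,z)=g_\sigma(z)$ when $x$ lies in the product of the cells of $\sigma$. For $x,x'$ belonging to distinct states $\sigma,\sigma'$, we check that $|g_\sigma-g_{\sigma'}|\le K\|x-x'\|$.

- If the parent labels differ, the right side is at least 1.
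- If they agree and the pair is open, the left side is 0.
- If they agree, the pair is relayed and the values of $Y_i$ differ, the right side is at least 1 by Definition 3.
- In the remaining case, the left side is at most $N/K\le\min_js_j$, which is at most the right side.

So $f_i$ is 1-Lipschitz for the metric $K\|x-x'\|+L|z-z'|$. Extend it by McShane's theorem and clip it to $[0,1]$.

**The loss.** Run the scheme and the controller on the same noise. With probability at least $1-3N^2d/(KL)$, no $Z_i$ is exceptional for its parent state in the scheme. On this event, induction shows that each $X_i$ lies in the cell of $S_i$ and satisfies (4). The last term of (4) integrates to $1/(4L)$ for an open pair. Off this event, $\|X-Y\|\le\sqrt d$. The triangle inequality gives the stated bound. ∎

### A.2 Proof of Theorem 2

Fix a controller and an optimal coupling. Write $W=W(f)$, $\xi=X-Y$ and $F=\{\|\xi\|\ge1/4\}$, so that $\mathbb P(F)\le4W$. Say that node $i$ *leaks* if $X_i\in(\frac14,\frac34)$. Any leak implies $F$.

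Let $\psi(t)$ be $2t-\frac12$ clipped to $[0,1]$. Outside $F$ we have $\psi(X_i)=\lfloor X_i\rceil=Y_i$. Define
$$h_i(x)=\mathbb E\,\psi(f_i(x,Z_i)),\qquad\lambda_i(x)=\mathbb P\big(f_i(x,Z_i)\in(\tfrac14,\tfrac34)\big).$$
Then $h_i$ is $2K$-Lipschitz, $|h_i-\pi_i|\le\lambda_i$, and $\mathbb E\lambda_i(X_{\mathrm{pa}(i)})\le4W$.

**Lemma 2.** *We have*
$$\sum_i\mathbb E|Y_i-h_i(X_{\mathrm{pa}(i)})|\le8LW,\qquad\sum_i\mathbb E|Y_i-\pi_i(X_{\mathrm{pa}(i)})|\le12LW.$$

*Proof.* The gradient of $z\mapsto\psi(f_i(x,z))$ has norm at most $2L$. It vanishes almost everywhere on the set where this function equals 0 or 1. So (1) gives
$$\mathbb E|\psi(f_i(x,Z_i))-h_i(x)|\le L\lambda_i(x).$$
Let $H_i$ be the event that no node before $i$ leaks. It contains the complement of $F$, so
$$|Y_i-h_i(X_{\mathrm{pa}(i)})|\le\mathbf 1_F+\mathbf 1_{H_i}|\psi(X_i)-h_i(X_{\mathrm{pa}(i)})|.$$
By conditioning on $X_1,\dots,X_{i-1}$, the last term has mean at most $L\,\mathbb P(i\text{ is the first node to leak})$. These events are disjoint subsets of $F$. The first sum is therefore at most $4(d+L)W\le8LW$. Replacing $h_i$ by $\pi_i$ adds at most $4dW\le4LW$. ∎

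**Part (a).** For $y\in\{0,1\}$ and $p\in[\beta,1-\beta]$, we have
$$\min\{\pi,1-\pi\}\le|y-\pi|\qquad\text{and}\qquad|\pi-p|\ge\beta-\min\{\pi,1-\pi\}.$$
Both claims now follow from Lemma 2.

**Part (b).** Fix $i$, write $\mathrm{pa}=\mathrm{pa}(i)$, and let $\epsilon(a)$ be the sign of $h_i(a)-p_i(a)$. Then
$$\mathbb E|h_i(Y_{\mathrm{pa}})-p_i(Y_{\mathrm{pa}})|=\mathbb E\big[\epsilon(Y_{\mathrm{pa}})(h_i(Y_{\mathrm{pa}})-Y_i)\big],$$
whereas
$$\mathbb E\big[\epsilon(\lfloor X_{\mathrm{pa}}\rceil)(h_i(X_{\mathrm{pa}})-\psi(X_i))\big]=0.$$
The two bracketed quantities differ by at most $2K\|\xi_{\mathrm{pa}}\|$ outside $F$, and by at most 2 on $F$. So the first expectation is at most $2K\,\mathbb E\|\xi_{\mathrm{pa}}\|+8W$. Moreover,
$$|\pi_i(X_{\mathrm{pa}})-p_i(\lfloor X_{\mathrm{pa}}\rceil)|\le\lambda_i(X_{\mathrm{pa}})+2K\|\xi_{\mathrm{pa}}\|+|h_i(Y_{\mathrm{pa}})-p_i(Y_{\mathrm{pa}})|+\mathbf 1_F.$$
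The right side has mean at most $16W+4K\,\mathbb E\|\xi_{\mathrm{pa}}\|$. Average over $i$, using $\sum_i\|\xi_{\mathrm{pa}(i)}\|\le\sqrt{dD}\,\|\xi\|$.

**Part (c).** Apply Lemma 1 with $N_i=s_i=1$ and every pair open. This gives $W\le(d+1)/(4L)\le d/(2L)$. In that construction, $\pi_i(x)=p_i(\lfloor x\rceil)$ whenever all coordinates of $x$ lie in cells. The generated values all lie in cells except with probability $3d/(KL)$. ∎

### A.3 Proof of Theorem 3

The upper bounds follow from (2), (3) and Theorem 2(c). For the lower bounds we keep the notation of Appendix A.2. At a root, $h_i$ is constant, so $\mathbb E|Y_i-h_i|\ge\beta$. Lemma 2 gives
$$W\ge\beta\rho/(8L).\tag{5}$$
This proves both lower bounds for bounded $d$, so we assume that $d$ is large.

**Decoding.** The idea is that a small loss would allow the labels to be compressed. Let
$$T=\{i:|Y_i-h_i(X_{\mathrm{pa}(i)})|>1/4\}.$$
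Lemma 2 gives $\mathbb E|T|\le32LW$. By Markov's inequality, the event
$$\mathcal G=\{\|\xi\|\le4W,\ |T|\le128LW\}$$
has probability at least $1/2$.

Extend each $h_i$ to all real vectors by first projecting onto the cube. A pair $(\hat\xi,T')$, with $\hat\xi\in\mathbb R^k$ and $T'\subseteq[k]$, *decodes* to the string $y\in\{0,1\}^k$ defined recursively by
$$y_i=\lfloor h_i(y_{\mathrm{pa}(i)}+\hat\xi_{\mathrm{pa}(i)})\rceil\oplus\mathbf 1\{i\in T'\}.$$
Suppose that
$$\|(\xi-\hat\xi)_{\mathrm{pa}(i)}\|<1/(8K)\quad\text{for all }i\le k.\tag{6}$$
Then $|Y_i-h_i(Y_{\mathrm{pa}(i)}+\hat\xi_{\mathrm{pa}(i)})|<1/2$ for $i\in[k]\setminus T$. Hence $(\hat\xi,T')$ decodes to $Y_{[k]}$ for some $T'\subseteq T\cap[k]$.

Each value of $Y_{[k]}$ has probability at most $e^{-\beta k}$. So a fixed list of $n$ pairs decodes to $Y_{[k]}$ with probability at most $ne^{-\beta k}$.

**Part (a).** We may assume $\Delta\ge1$. Suppose that $W\le c\min\{d/L,\sqrt{d/\Delta}/K\}$. Put $\tau=1/(10K\sqrt\Delta)$, and round the coordinates of $\xi/\tau$ toward zero to obtain $\nu\in\mathbb Z^d$. Then $\hat\xi=\tau\nu$ satisfies (6) with $k=d$.

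On $\mathcal G$ we have $\|\nu\|_1\le\|\nu\|^2\le1600c^2d$ and $|T|\le128cd$. So $(\nu,\mathbf 1_{T'})\in\mathbb Z^{2d}$ has $\ell_1$ norm at most $\gamma d$, where $\gamma=1600c^2+128c$. For any $t\in(0,1)$, the number of such vectors is at most
$$t^{-\gamma d}\sum_{w\in\mathbb Z^{2d}}t^{\|w\|_1}=t^{-\gamma d}\Big(\frac{1+t}{1-t}\Big)^{2d}.$$
Choose $t$ small, and then $c$ small, so that this is at most $e^{\beta d/2}$. We obtain $1/2\le e^{-\beta d/2}$, which is false for large $d$. Together with (5), this proves (a).

**Part (b).** Suppose that $W\le c\min\{\sqrt d/L,\sqrt{\log d}/K\}$. We will find a scale at which $\xi$ is too small to carry the labels.

Fix an integer $B\ge2$ with $(2^{16}eB)^{1/B}\le e^{\beta/2}$. Put $J_0=\{1\}$ and $J_j=\{B^{j-1}+1,\dots,B^j\}$. Let
$$\mathcal J=\{j:\sqrt d\le B^{j-1},\ B^j\le d\}.$$
For large $d$ we have $|\mathcal J|\ge\log d/(4\log B)$. For $j\in\mathcal J$, define
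$$Q_j=K^2\sum_{t=0}^j4^{-t}\|\xi_{J_{j-t}}\|^2.$$
If $c$ is small enough, then on $\mathcal G$ we have $|T|\le\sqrt d$ and
$$\sum_{j\in\mathcal J}Q_j\le\tfrac43K^2\|\xi\|^2\le\tfrac{64}3c^2\log d\le|\mathcal J|/200.$$
So on $\mathcal G$, at least half of the indices satisfy $Q_j\le1/100$. By averaging, there is a fixed $j\in\mathcal J$ for which $\mathcal G'=\mathcal G\cap\{Q_j\le1/100\}$ has probability at least $1/4$. Put $k=B^j$.

On $\mathcal G'$ we have $\|\xi_{J_{j-t}}\|\le2^t/(10K)$ for $0\le t\le j$. Set $\hat\xi=0$ on $J_j$. For $t\ge1$, let $\hat\xi_{J_{j-t}}$ be a point nearest to $\xi_{J_{j-t}}$ in a fixed $2^{-t}/(10K)$-net of the ball of radius $2^t/(10K)$. Then
$$\|\xi_{[k]}-\hat\xi\|^2\le\frac1{100K^2}\sum_{t\ge0}4^{-t}<\frac1{64K^2},$$
so (6) holds.

The net for $t$ has at most $(1+2\cdot4^t)^{B^{j-t}}\le16^{tB^{j-t}}$ points. Since $\sum_{t\ge1}tB^{j-t}\le4k/B$, there are at most $2^{16k/B}$ choices of $\hat\xi$. Since $|T'|\le\sqrt d\le k/B$, there are at most $(eB)^{k/B}$ choices of $T'$. Therefore
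$$\tfrac14\le(2^{16}eB)^{k/B}e^{-\beta k}\le e^{-\beta k/2}.$$
This is false for large $d$, because $k\ge\sqrt d$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** Take $N_1=2$, $N_2=1$ and unit weights. Given $Y_1=a$, proceed as follows.

- If $q_a<1/4$, draw $M_1\sim\mathrm{Ber}(q_a)$, and let $Y_2$ take its less likely value exactly when $M_1=1$. The pair $(2,a)$ is relayed.
- Otherwise, draw $M_1\sim\mathrm{Ber}(L^{-1/2})$, and let node 2 ignore it and draw its own label. The pair $(2,a)$ is open.

The root is open for large $L$, and Lemma 1 gives $LW^*\le\kappa+o(1)$.

**Splitting the loss.** Consider controllers with $LW\le1$, and fix a small $\gamma>0$. We write $\eta$ for any quantity that is $O(\gamma)+o(1)$. Here the implied constant depends only on $P$, and $o(1)$ refers to $L\to\infty$ with $\gamma$ fixed.

Let $\delta(t)=\min\{t,1-t\}$, $U=\delta(X_1)$ and $V=\delta(X_2)$. Since $\|X-Y\|\ge\max\{U,V\}$,
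$$(1+\gamma)W\ge\mathbb EU+\mathbb E\big[V\,\mathbf 1\{U\le\gamma^2,\ V>\gamma\}\big].\tag{7}$$
If an $L$-Lipschitz $g:[0,1]\to[0,1]$ takes a value at most $\theta$ and a value at least $1-\theta$, then a change of variables gives
$$L\int_0^1\delta(g)\,\mathbf 1\{\delta(g)>\theta\}\,dz\ge\int_\theta^{1-\theta}\delta(t)\,dt=\tfrac14-\theta^2.\tag{8}$$

Let $E_a=\{|X_1-a|\le\gamma^2\}$, write $\mathbb E_a$ for expectation conditional on $E_a$, and put $r=L|X_1-a|$. Since $W\to0$, we have $\mathbb P(E_a)\to w_a$ and $\mathbb E_a\pi_2(X_1)\to p_2(a)$.

Call $x$ *crossing* if $f_2(x,\cdot)$ takes a value at most $\gamma$ and a value at least $1-\gamma$. Apply (8) to $f_1$ with $\theta=\gamma^2$, and to $f_2(x,\cdot)$ for crossing $x$ with $\theta=\gamma$. Then (7) yields
$$LW\ge\tfrac14+\sum_aw_ac_a-\eta,\qquad c_a:=\mathbb E_a\big[r+\tfrac14\mathbf 1\{X_1\text{ is crossing}\}\big].\tag{9}$$

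**Bounding $c_a$.** Call $x$ *clean* if $\mathbb P(\delta(f_2(x,Z_2))>\gamma)\le\gamma$. By Markov's inequality, $X_1$ is clean except with probability $W/\gamma^2=o(1)$. Call $x$ *near* if it is clean and $L|x-a|<1-2\gamma$. Put
$$\phi=\mathbb P(X_1\text{ is not near}\mid E_a),\qquad r_0=\mathbb E_a[r\,\mathbf 1\{X_1\text{ is near}\}].$$
Then $\mathbb E_ar\ge\phi+r_0-\eta$.

Two near points $x,x'$ lie on the same side of $a$, so $L|x-x'|<1-2\gamma$. Hence $f_2(x,z)$ and $f_2(x',z)$ round equally whenever both are within $\gamma$ of $\{0,1\}$. It follows that
$$|\pi_2(x)-\pi_2(x')|\le2\gamma\quad\text{for near }x,x'.\tag{10}$$

*Case I: every near point is crossing.* Then
$$c_a\ge\tfrac14+\tfrac34\phi+r_0-\eta.$$

*Case II: some near point is not crossing.* That point is clean, so its value of $\pi_2$ is within $\gamma$ of some $b\in\{0,1\}$. By (10), $\pi_2$ is within $3\gamma$ of $b$ at all near points. Hence $|p_2(a)-b|\le\phi+\eta$, and
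$$c_a\ge|p_2(a)-b|+r_0-\eta.$$

In both cases $c_a\ge\min\{q_a,\frac14\}+r_0-\eta$. Insert this in (9), and let $L\to\infty$ and then $\gamma\to0$. This proves $LW^*\to\kappa$.

**Near-minimizers.** Suppose that $LW\to\kappa$. Then (9) forces $c_a\le\min\{q_a,\frac14\}+\eta$ for both values of $a$. So $r_0\le\eta$ and $\phi\le\frac14+\eta$. For small $\gamma$ and large $L$, there is therefore a near point $x^\circ$ with $L|x^\circ-a|<1/4$. Since $x^\circ$ is clean, $|\pi_2(a)-\pi_2(x^\circ)|\le\gamma$.

If $q_a<1/4$, the upper bound on $c_a$ leaves only Case II with $b=\lfloor p_2(a)\rceil$. Then $|\pi_2(a)-b|\le4\gamma$.

If $q_a>1/4$, it leaves only Case I with $\phi\le\eta$. Then (10) gives $|\pi_2(a)-p_2(a)|\le\eta$.

Letting $L\to\infty$ and then $\gamma\to0$ completes the proof. ∎

### A.5 Proof of Theorem 5

Use the relay scheme with unit weights, $M_i=Y_i\oplus Y_{i+1}$ for $i<d$, and $M_d=0$. Only the root is open, so Lemma 1 and Jensen's inequality give $LW^*\le\sqrt{qd}+1$. The given controller therefore satisfies
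$$LW\le\sqrt d/16+A.$$

Call an even node $i$ *frozen* if $\min\{\pi_i(a),1-\pi_i(a)\}\le q/2$ for some $a\in\{0,1\}$. In the notation of Appendix A.2, every even node that is not frozen satisfies
$$1\le4L|\xi_{i-1}|+\frac2q\Big(|Y_i-\pi_i(X_{i-1})|+\lambda_i(X_{i-1})\Big).\tag{11}$$
To see this, suppose that $L|\xi_{i-1}|<1/4$. Then $f_i(X_{i-1},z)$ and $f_i(Y_{i-1},z)$ round equally unless the former lies in $(\frac14,\frac34)$. So $|\pi_i(X_{i-1})-\pi_i(Y_{i-1})|\le\lambda_i(X_{i-1})$. Since $i$ is not frozen, $|Y_i-\pi_i(Y_{i-1})|>q/2$, and (11) follows.

Take expectations in (11) and sum, using Lemma 2 and $\sum_i|\xi_i|\le\sqrt d\,\|\xi\|$. The number of even nodes that are not frozen is at most
$$4\sqrt d\,LW+\frac2q(12L+4d)W\le\frac d4+O_A(\sqrt d).$$
Hence, for large $d$, the number $n$ of frozen nodes is at least $d/5$.

Intervene on all odd nodes. Give the parent of each frozen node the value $a$ from the definition, and give the other odd nodes the value 0. The even labels are now independent, both in the controller and in the true model. Each frozen label has a value whose probability is at most $q/2$ in the rounded controller and at least $q$ in the true model.

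Consider the event that at least $3qn/4$ frozen labels take these values. By Hoeffding's inequality, it has probability at most $e^{-q^2n/8}$ under the controller and at least $1-e^{-q^2n/8}$ under the true model. Since $n\ge d/5$, the theorem follows. ∎
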